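# Early Stopping without Validation Data using the Neural Tangent Kernel: a Sharp Horizon of $n^3$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network trained by gradient descent on $n$ samples should be stopped when its population loss is smallest, but this loss is not observed. We determine for how long it can be recovered from the training set alone in the neural tangent kernel (NTK) regime, assuming only that the data are bounded. Overfitting may begin after $n$ steps, and bounds on the generalization gap then cease to be informative. We show that the true horizon is $n^3$ steps. For every $\gamma>0$ and up to $n^{3-\gamma}$ steps, an explicit formula in the initial error vector and the NTK matrix estimates the truncated quadratic population loss with vanishing error, uniformly over kernels, dimensions and distributions. It provides a tight upper bound on that loss and selects an asymptotically best checkpoint. After $n^{3+\gamma}$ steps, no function of the training set can always distinguish a perfect network from a useless one, and no stopping rule is uniformly near-optimal.

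## I. Introduction

When a neural network (NN) is trained to imitate a model predictive controller, each sample costs the solution of an optimization problem. One would therefore like to spend all the samples on training, and still know when to stop and how accurate the resulting network is.

More precisely, let $S$ consist of $n$ independent samples from an unknown distribution $\mathcal D$, and let $L_{\mathcal D}(k)$ be the population loss after $k$ steps of gradient descent (GD). Martin Xavier, Chamoin, Jerray and Fribourg [1] proposed to derive a stopping time and an upper bound on $L_{\mathcal D}$ from two objects available at initialization: the error vector $\boldsymbol v_0$ and the NTK matrix $\boldsymbol H$. Their method handles one GD step. On their example it stops three times too early, with a bound six times larger than the best test loss.

We ask how much of the curve $k\mapsto L_{\mathcal D}(k)$ is determined by $\boldsymbol v_0$ and $\boldsymbol H$. We use the learning rate $1/n$ on the summed loss, which is stable for every data set, and we truncate the quadratic loss so that it lies in $[0,1]$. In the NTK regime the answer is as follows.

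- For $k\le n^{3-\gamma}$, an explicit function of $(\boldsymbol v_0,\boldsymbol H)$ differs from $L_{\mathcal D}(k)$ by $O(n^{-\gamma/40})$ in expectation, for every kernel and every $\mathcal D$ (Theorem 2). Minimizing it selects an asymptotically best checkpoint (Theorem 3).
- For $k\ge n^{3+\gamma}$, no method has either property, even with full access to $S$ and unlimited computation (Theorem 4).

The first statement requires no model for the noise, no regularity of the target, no decay of the eigenvalues and no U-shape of the curve. It applies long after the network has started to memorize its training set.

### Comparison with related work

Rademacher complexity [1], [2], [3] and uniform stability [4], [5] control the gap between the population loss and the empirical loss. This gap can be of order one after $n$ steps: when $\boldsymbol H=\boldsymbol I_n$, pure noise is fitted in that time. Without assumptions on $\mathcal D$, these methods thus determine $L_{\mathcal D}(k)$ at best for $k=o(n)$.

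The stopping rules of [6], [7] attain minimax rates under regularity conditions, but do not estimate the loss. Another rule computed from the initial NTK is proposed in [8].

The closest positive result is that of Patil, Wu and Tibshirani [9]. They prove that leave-one-out cross-validation is consistent along the GD path in high-dimensional least squares. They allow unbounded losses, but assume a transportation inequality for $\mathcal D$ and a training time corresponding here to $O(n)$ steps. Related estimates assume a Gaussian design [10] or concentration of the features [11]. We remove such distributional assumptions and reach the longest possible horizon.

Gastpar, Nachum, Shafer and Weinberger [12] ask which algorithms admit tight generalization bounds. They show that stable algorithms do, and that algorithms biased towards certain nearly orthogonal families do not. Theorems 2 and 4 answer their question for GD in the NTK regime, up to a factor $n^{o(1)}$ in the training time.

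The passage from stability to leave-out estimates goes back to [13], [14], and our estimator is a higher-order jackknife in the spirit of [15]. The new ingredients are a distribution-free bound on the correlation between two samples (Proposition 4) and its combination with Kane's theorem on polynomial threshold functions [16].

## II. Preliminaries

### Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ the order on symmetric matrices. For $I\subset[n]$, the list $S\setminus I$ is $S$ without the samples indexed by $I$, and $\boldsymbol P_I$ is the diagonal $n\times n$ matrix with entries $0$ on $I$ and $1$ elsewhere. Throughout, $\gamma\in(0,1]$ is fixed. Positive constants $c,C$, and the meaning of "$n$ large", depend only on $\gamma$.

### A. Gradient descent and training error

Let $f(\boldsymbol\theta,\boldsymbol x)$ be a network with scalar output, where $\boldsymbol\theta$ is the displacement of the weights from their initial value. The initialization is independent of $S$, and we condition on it. For a sample $z=(\boldsymbol x,y)$, put
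$$\boldsymbol\phi(z)=\nabla_{\boldsymbol\theta}f(\boldsymbol 0,\boldsymbol x),\qquad v(z)=f(\boldsymbol 0,\boldsymbol x)-y .$$
Our only assumption on $\mathcal D$ is that, almost surely,
$$\|\boldsymbol\phi(z)\|\le1,\qquad |v(z)|\le 1. \tag{1}$$
The dimension of $\boldsymbol\theta$ is arbitrary. For instance, the network of [1] is
$$\frac1\mu\sum_{r=1}^m a_r\zeta(\boldsymbol w_r^\top\boldsymbol x),\qquad a_r=\pm1,\quad\|\boldsymbol x\|=1,\quad|\zeta'|\le1. \tag{2}$$
With $\boldsymbol\theta=\frac{\sqrt m}{\mu}(\boldsymbol W-\boldsymbol W_0)$, the first inequality in (1) is automatic. The second is a choice of unit for a bounded initial error.

Let $\eta=1/n$. For a list $S'$ of at most $n$ samples, linearized GD [17] starts at $\boldsymbol\theta_0=\boldsymbol 0$ and follows
$$\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta\sum_{z\in S'}e_k(S';z)\,\boldsymbol\phi(z),\qquad e_k(S';z)=v(z)+\boldsymbol\theta_k^\top\boldsymbol\phi(z). \tag{3}$$
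Let $\boldsymbol\Phi$ have rows $\boldsymbol\phi(z)^\top$ and let $\boldsymbol v$ have entries $v(z)$, for $z\in S'$. The spectrum of $\boldsymbol\Phi\boldsymbol\Phi^\top$ lies in $[0,n]$, so a step of (3) is a nonexpansive map of $\boldsymbol\theta$. Moreover,
$$\boldsymbol\theta_k=-\boldsymbol\Phi^\top g_k(\boldsymbol\Phi\boldsymbol\Phi^\top)\boldsymbol v,\qquad g_k(u)=\frac{1-(1-\eta u)^k}{u}. \tag{4}$$
Since $0\le ug_k(u)\le1$ and $g_k(u)\le\eta k$ on $[0,n]$, we have
$$\|\boldsymbol\theta_k\|\le\sqrt k,\qquad |e_k(S';z)|\le1+\sqrt k. \tag{5}$$

For the full list $S=(z_1,\dots,z_n)$, we write $\boldsymbol H=\boldsymbol\Phi\boldsymbol\Phi^\top$ and $\boldsymbol v_0=\boldsymbol v$. By (3), for all $I\subset[n]$ and $i\in[n]$,
$$e_k(S\setminus I;z_i)=\big[(\boldsymbol I_n-\eta\boldsymbol H\boldsymbol P_I)^k\boldsymbol v_0\big]_i. \tag{6}$$

### B. Population loss and auxiliary results

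We use the truncated quadratic loss $\ell(e)=\min(e^2,1)$. In [1] the errors are assumed to stay bounded, and truncation at that bound then has no effect. Define
$$L_{\mathcal D}(k;S')=\mathbb E_{z\sim\mathcal D}\,\ell(e_k(S';z)),\qquad L_{\mathcal D}(k)=L_{\mathcal D}(k;S).$$
These are random variables, since they depend on the training samples.

The following standard lazy-training estimate (see [18]) transfers all our statements to the nonlinear network.

**Proposition 1.** *Let $T\ge1$. Suppose that $\|\nabla^2_{\boldsymbol\theta}f\|\le\nu$ whenever $\|\boldsymbol\theta\|\le2\sqrt T$, and that $12\nu T^2\le1$. For all $k\le T$, the population losses of GD on $f$ and of linearized GD differ by at most $28\nu T^2$.*

*Proof.* See Appendix B. ∎

For the network (2), we can take $\nu=(\mu/m)\sup|\zeta''|$. When only the output layer of a network is trained, $\nu=0$, whatever the width and depth.

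We also use two published results.

**Proposition 2** ([19], Theorem 7.7.1). *Let $\boldsymbol X_i$ be independent centered symmetric random matrices with $\lambda_{\max}(\boldsymbol X_i)\le1$ and $\sum_i\mathbb E\boldsymbol X_i^2\preceq\boldsymbol V$. For $t\ge\|\boldsymbol V\|^{1/2}+1/3$,*
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_i\boldsymbol X_i\big)\ge t\Big)\le\frac{4\operatorname{tr}\boldsymbol V}{\|\boldsymbol V\|}\exp\Big(\frac{-t^2/2}{\|\boldsymbol V\|+t/3}\Big).$$

**Proposition 3** (Kane [16]). *Let $\pi$ be a real polynomial of degree at most $q$ in $p\ge3$ variables. Let $\tau$ be uniform on $\{\pm1\}^p$, and let $\tau^j$ be $\tau$ with its $j$-th sign reversed. Then*
$$\sum_{j=1}^p\mathbb P\big(\mathbb I\{\pi(\tau)>0\}\ne\mathbb I\{\pi(\tau^j)>0\}\big)\le C_q\sqrt p\,(\log p)^{C_q},$$
*where $C_q$ depends only on $q$.*

### C. Sketch of the method

Late in training, one sample may move the predictions by much more than $1$, so stability of the predictions fails. We prove instead that the influences of different samples are almost additive.

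For ridge regression, the interaction between two samples is measured by a correlation $\rho$, which is small up to the scale corresponding to $n^3$ steps (Proposition 4). A GD prediction is almost a linear combination of ridge predictions (Proposition 5). It follows that, inside a small pool of samples, the prediction is almost a polynomial of bounded degree in the indicators of the samples used.

By Proposition 3, such a polynomial rarely crosses a given threshold when one sample is exchanged for another. A large change is therefore likely only where the error is already much larger, and there the truncated loss does not move (Theorem 1). This makes a leave-out estimate accurate (Theorem 2).

## III. Estimation of the Population Loss up to $n^3$ GD Steps

**Definition 1.** For $1\le q\le n$, let $B_i=\{i,\dots,i+q-1\}$, with indices taken modulo $n$. Let
$$\hat e_i(k)=\sum_{I:\ i\in I\subset B_i}(-1)^{|I|-1}\frac{q}{|I|}\big[(\boldsymbol I_n-\eta\boldsymbol H\boldsymbol P_I)^k\boldsymbol v_0\big]_i,\qquad \hat L_q(k)=\frac1n\sum_{i=1}^n\ell(\hat e_i(k)).$$

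By (6), $\hat L_1$ is the leave-one-out estimate. For $q>1$, the errors obtained with $n-1,\dots,n-q$ training samples are extrapolated to $n$ samples. For fixed $q$ and $k\le n^3$, the estimate is computed from $\boldsymbol v_0$ and $\boldsymbol H$ in polynomially many arithmetic operations.

**Definition 2.** Let $S_0$ be a list of samples with feature matrix $\boldsymbol\Phi_0$, and let $\lambda>0$. Put $\boldsymbol C=\lambda(\lambda\boldsymbol I+\boldsymbol\Phi_0^\top\boldsymbol\Phi_0)^{-1}$ and
$$c(z,z')=\boldsymbol\phi(z)^\top\boldsymbol C\boldsymbol\phi(z'),\qquad\sigma(z)^2=\lambda+c(z,z),\qquad\rho_\lambda(z,z')=\frac{c(z,z')}{\sigma(z)\sigma(z')}.$$

In the language of Gaussian processes, $\rho_\lambda$ is the correlation of two new observations given $S_0$. No Gaussian assumption is made here.

**Proposition 4.** *Let $S_0$ consist of $n_0\ge3$ i.i.d. samples, and let $z,z'$ be two further independent samples. Under (1),*
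$$\mathbb E\,\rho_\lambda(z,z')^2\le\frac1{n_0}\sqrt{2+\frac{44\log n_0}{\lambda}}.$$

*Proof.* See Appendix C. ∎

**Proposition 5.** *There is an absolute constant $C_0$ with the following property. For $n$ large and $\sqrt n\le k\le n^3$, there are $N\le C_0\log n$ numbers $\lambda_j\ge n/k$ and real coefficients $b_j$ such that $\sum_j|b_j|\le n^{C_0}$ and*
$$\Big|g_k(u)-\sum_{j=1}^N\frac{b_j}{u+\lambda_j}\Big|\le n^{-2}\qquad\text{for }0\le u\le n.$$

*Proof.* See Appendix D. ∎

**Remark 1.** At $\lambda=n/k$ with $k\ge n$, the bound of Proposition 4 is of order $\sqrt{k/n^3}$, up to a logarithm. This is the origin of the exponent $3$.

We measure changes of the error with the metric
$$\operatorname{dist}(a,b)=\min\big(1,\ |\operatorname{arsinh}a-\operatorname{arsinh}b|\big),$$
which is an absolute distance for small errors and a relative one for large errors.

**Theorem 1** (Stability). *There are an integer $q=q(\gamma)\ge2$ and a constant $C$ such that the following holds under (1), with $\beta_n=n^{-2\gamma/25}(\log n)^C$, for $n$ large and $k\le n^{3-\gamma}$.*

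*Let $S'$ consist of $n'\in\{n-1,n\}$ i.i.d. samples. Let $S''$ be obtained by redrawing one of them, let $V\subset[n']$ have $q$ elements, and let $z$ be an independent sample. Then*
$$\mathbb E\operatorname{dist}\big(e_k(S';z),e_k(S'';z)\big)\le\beta_n, \tag{7}$$
$$\mathbb E\min\Big(1,\Big|\sum_{I\subset V}(-1)^{|I|}e_k(S'\setminus I;z)\Big|\Big)\le\beta_n. \tag{8}$$

*Proof.* See Appendix E. ∎

This leads to the main theorem.

**Theorem 2** (Estimation of $L_{\mathcal D}$). *Let $q=q(\gamma)$. For every distribution satisfying (1), every $n\ge q$ and every $k\le n^{3-\gamma}$,*
$$\mathbb E\,\big|\hat L_q(k)-L_{\mathcal D}(k)\big|\le Cn^{-\gamma/40}. \tag{9}$$
*The plain leave-one-out estimate has the same accuracy for the network trained on all samples but one:*
$$\mathbb E\,\big|\hat L_1(k)-L_{\mathcal D}(k;S\setminus\{n\})\big|\le Cn^{-\gamma/40}. \tag{10}$$

*Proof.* See Appendix F. ∎

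**Theorem 3** (Upper bound and stopping time). *Fix a set of checkpoints $\mathcal K\subset\{0,\dots,\lfloor n^{3-\gamma}\rfloor\}$ and $\delta\in(0,1)$. Let*
$$\Delta=C|\mathcal K|\,n^{-\gamma/40}/\delta,\qquad\Omega(k)=\hat L_q(k)+\Delta,\qquad\hat k\in\arg\min_{k\in\mathcal K}\Omega(k).$$
*With probability at least $1-\delta$,*
$$\Omega(k)-2\Delta\le L_{\mathcal D}(k)\le\Omega(k)\quad\text{for all }k\in\mathcal K,\qquad L_{\mathcal D}(\hat k)\le\min_{k\in\mathcal K}L_{\mathcal D}(k)+2\Delta.$$

*Proof.* Sum (9) over $\mathcal K$ and apply Markov's inequality. With probability at least $1-\delta$, we get $|\hat L_q-L_{\mathcal D}|\le\Delta$ on $\mathcal K$. Both statements follow. ∎

**Remark 2.** Let $h=n^{-\gamma/100}$, and take as checkpoints $0$ and the integers $\lceil(1+h)^j\rceil$ within the horizon. Then $\Delta\to0$, and every step $k'$ within the horizon satisfies $k\le k'\le(1+h)k$ for some checkpoint $k$. Only dips of the curve of vanishing relative duration can be missed.

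Up to $n^{1+\gamma/100}$ steps there are no such dips. Indeed, $0\le g_{k'}(u)-g_k(u)\le h\eta k\,e^{-\eta ku}$, so that $\|\boldsymbol\theta_{k'}-\boldsymbol\theta_k\|^2\le h^2k$ and $\|\boldsymbol\Phi(\boldsymbol\theta_{k'}-\boldsymbol\theta_k)\|^2\le h^2n$. By (12) below, with probability at least $1-4/n$, all such pairs satisfy
$$|L_{\mathcal D}(k')-L_{\mathcal D}(k)|\le2h\sqrt{2+40k\log n/n}=o(1).$$

**Remark 3.** The proof of Theorem 2 uses only that the loss is bounded and Lipschitz for $\operatorname{dist}$, uniformly in $z$. It therefore also covers the quadratic loss of a saturated output, which is natural for a controller with bounded actions.

### Overparameterized case

Suppose that the observed matrix satisfies $\lambda_{\min}(\boldsymbol H)\ge n^{2\gamma-2}$. Then GD converges to an interpolating solution $\boldsymbol\theta_\infty$. At $k=\lfloor n^{3-\gamma}\rfloor$, formula (4) gives $\|\boldsymbol\theta_k-\boldsymbol\theta_\infty\|\le n^{3/2}e^{-n^\gamma/2}$.

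On this event, which can be checked, $\hat L_q(k)$ also estimates the population loss of the fully trained network. Whether training to interpolation is harmful can thus be read from $\boldsymbol v_0$ and $\boldsymbol H$.

### Beyond $n^3$ steps

**Theorem 4** (Impossibility). *Let $T\ge n^{3+\gamma}$ be an integer. Consider either the linear model $\boldsymbol\theta^\top\boldsymbol x$ on $\mathbb R^n$, or the network (2) on $\mathbb R^n$ with $\zeta=\tanh$, $\boldsymbol W_0=\boldsymbol 0$, $\mu=\sqrt m$ and $m\ge nT^4$. For $n$ large, the following statements hold, with distributions satisfying $\|\boldsymbol x\|=1$ and $|y|\le1$.*

*(a) For every, possibly randomized, estimator $\hat L(S)$, there is a distribution $\mathcal D$ such that*
$$\mathbb P\big(|\hat L(S)-L_{\mathcal D}(T)|\ge0.49\big)\ge0.49.$$

*(b) For every, possibly randomized, rule $\hat k(S)\in\{0,\dots,T\}$, there is a distribution $\mathcal D$ such that*
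$$\mathbb P\big(L_{\mathcal D}(\hat k)\ge\min\{L_{\mathcal D}(0),L_{\mathcal D}(T)\}+0.12\big)\ge0.49.$$

*Proof.* See Appendix G, which analyzes the following example. ∎

**Example 1.** Let $\omega=n^{\gamma/8}$ and $\kappa_0=1/(n\omega^3)$. Draw once, independently, $\boldsymbol b\sim\mathcal N(\boldsymbol 0,\boldsymbol I_{n-1}/n)$ and $\kappa\sim\mathcal N(0,\kappa_0^2)$. A sample is generated from independent variables $\boldsymbol g\sim\mathcal N(\boldsymbol 0,\boldsymbol I_{n-1}/n)$ and $\xi\sim\mathcal N(0,1)$ by
$$h=\boldsymbol b^\top\boldsymbol g+\kappa+\varepsilon\xi,\qquad R=\|(\boldsymbol g,h)\|,\qquad\boldsymbol x=\frac{(\boldsymbol g,h)}R,\qquad y=\min\Big(1,\frac1{2R}\Big).$$
In the *clean* case $\varepsilon=0$, and in the *noisy* case $\varepsilon=n^{-3/2}/\omega$. The two cases produce asymptotically indistinguishable training sets. Yet $L_{\mathcal D}(T)$ tends to $0$ in the first case and to $1$ in the second.

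## IV. Final Remarks

In the NTK regime, the initial error vector and the NTK matrix determine the population loss of GD for $n^{3-o(1)}$ steps, for every bounded distribution. No other use of the training set improves this exponent.

The result is asymptotic. We did not optimize the exponent $\gamma/40$, and the order $q(\gamma)$ supplied by the proof is large. Statement (10) avoids the extrapolation at the price of one training sample. We do not know whether $q=1$ also suffices in (9).

For the nonlinear network (2) with $\mu=\sqrt m$, Proposition 1 requires $m\gg T^4$. It does not cover narrow networks whose features move substantially, and their horizon remains open.

## Appendix A: Summary of Definitions

| Symbol | Meaning |
|---|---|
| $e_k(S';z)$ | error at $z$ after $k$ steps on $S'$, with $\eta=1/n$ |
| $L_{\mathcal D}(k)$ | $\mathbb E_z\min(e_k(S;z)^2,1)$ |
| $\hat L_q(k)$ | leave-out estimate of order $q$ (Definition 1) |
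| $\rho_\lambda(z,z')$ | correlation of two samples given $S_0$ (Definition 2) |
| $\beta_n$ | stability level $n^{-2\gamma/25}(\log n)^C$ |
| $\Omega(k)$, $\hat k$ | upper bound and stopping time (Theorem 3) |

## Appendix B: Proof of Proposition 1

Let $R=2\sqrt T$, so that $\nu R\le1$. For $\|\boldsymbol\theta\|\le R$, Taylor's formula gives $|f-y-v-\boldsymbol\theta^\top\boldsymbol\phi|\le\nu R^2/2$ and $\|\nabla f-\boldsymbol\phi\|\le\nu R$. Hence
$$\|(f-y)\nabla f-(v+\boldsymbol\theta^\top\boldsymbol\phi)\boldsymbol\phi\|\le\nu R^2+(1+R)\nu R\le12\nu T.$$
The linearized step is nonexpansive. By induction on $k\le T$, the two iterates are at distance at most $12\nu Tk\le1$, and by (5) both remain in the ball of radius $R$. Their predictions differ by at most $12\nu T^2+2\nu T\le14\nu T^2$. Finally, $\ell$ is $2$-Lipschitz. ∎

## Appendix C: Proof of Proposition 4

Write $c,\rho,\sigma,\sigma'$ for $c(z,z'),\rho_\lambda(z,z'),\sigma(z),\sigma(z')$. We bound $\mathbb E[\rho^2/\sigma'^2]$ and $\mathbb E[\rho^2\sigma'^2]$ separately.

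**First bound.** Let $\boldsymbol K$ be the Gram matrix of the features of $z,z',S_0$, in this order, and let $\boldsymbol A=(\boldsymbol K+\lambda\boldsymbol I)^{-1}$. By the Schur complement formula, the upper left $2\times2$ block of $\boldsymbol A$ is the inverse of $\begin{pmatrix}\sigma^2&c\\c&\sigma'^2\end{pmatrix}$. Therefore
$$\frac{\boldsymbol A_{12}^2}{\boldsymbol A_{11}}=\frac{\rho^2}{\sigma'^2(1-\rho^2)}\ge\frac{\rho^2}{\sigma'^2}.$$
Since $\boldsymbol A^2\preceq\boldsymbol A/\lambda$, we have $\sum_j\boldsymbol A_{1j}^2/\boldsymbol A_{11}\le1/\lambda$. The $n_0+1$ indices $j\ne1$ are exchangeable, so
$$\mathbb E[\rho^2/\sigma'^2]\le\frac1{n_0\lambda}. \tag{11}$$

**Second bound.** Let $\boldsymbol\Sigma=\mathbb E\,\boldsymbol\phi\boldsymbol\phi^\top$ and $\alpha=40\log n_0/n_0$. We claim that, with probability at least $1-4/n_0$,
$$\boldsymbol\Sigma\preceq\frac2{n_0}\boldsymbol\Phi_0^\top\boldsymbol\Phi_0+\alpha\boldsymbol I. \tag{12}$$
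This is trivial if $\alpha>1$. Otherwise, put $\boldsymbol\psi_i=(\boldsymbol\Sigma+\alpha\boldsymbol I)^{-1/2}\boldsymbol\phi(z_i)$ for $z_i\in S_0$, and $\boldsymbol M=\mathbb E\,\boldsymbol\psi_i\boldsymbol\psi_i^\top$. Then $\boldsymbol M\preceq\boldsymbol I$, $\|\boldsymbol\psi_i\|^2\le1/\alpha$ and $\operatorname{tr}\boldsymbol M\le1/\alpha$.

The matrices $\boldsymbol X_i=\boldsymbol M-\boldsymbol\psi_i\boldsymbol\psi_i^\top$ satisfy $\lambda_{\max}(\boldsymbol X_i)\le1$ and $\mathbb E\boldsymbol X_i^2\preceq\boldsymbol M/\alpha$. Apply Proposition 2 with $t=n_0/2$ and $\boldsymbol V=(n_0/\alpha)(\boldsymbol M+\boldsymbol u\boldsymbol u^\top)$, where $\boldsymbol u$ is any unit vector. As $n_0/\alpha\le\|\boldsymbol V\|\le2n_0/\alpha$, the condition on $t$ holds, and the probability is at most
$$4(1+1/\alpha)\exp\Big(-\frac{n_0\alpha}{16+4\alpha/3}\Big)\le\frac4{n_0}.$$
Outside this event, $n_0\boldsymbol\Sigma-\boldsymbol\Phi_0^\top\boldsymbol\Phi_0\preceq\frac{n_0}2(\boldsymbol\Sigma+\alpha\boldsymbol I)$, which is (12).

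Now $\boldsymbol C\preceq\boldsymbol I$ and $\boldsymbol C^{1/2}\boldsymbol\Phi_0^\top\boldsymbol\Phi_0\boldsymbol C^{1/2}\preceq\lambda\boldsymbol I$. So $\|\boldsymbol C^{1/2}\boldsymbol\Sigma\boldsymbol C^{1/2}\|$ is at most $2\lambda/n_0+\alpha$ when (12) holds, and at most $1$ always. Averaging first over $z'$, we get
$$\mathbb E[\rho^2\sigma'^2]=\mathbb E\,\frac{\boldsymbol\phi(z)^\top\boldsymbol C\boldsymbol\Sigma\boldsymbol C\boldsymbol\phi(z)}{\lambda+\boldsymbol\phi(z)^\top\boldsymbol C\boldsymbol\phi(z)}\le\mathbb E\|\boldsymbol C^{1/2}\boldsymbol\Sigma\boldsymbol C^{1/2}\|\le\frac{2\lambda+44\log n_0}{n_0}. \tag{13}$$
The proposition follows from (11), (13) and the Cauchy–Schwarz inequality. ∎

## Appendix D: Proof of Proposition 5

Approximation of the exponential by rational functions with real poles is classical [20]. We give a direct construction with simple poles and controlled coefficients.

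Put $s=ku/n\in[0,k]$ and $F(s)=(1-s/k)^k$, so that $g_k(u)=\frac kn\cdot\frac{1-F(s)}s$. Let $D=\lceil C_1\log n\rceil$, where $C_1$ is a large absolute constant, and let $N=33D$ and $R=N/32$. For $n$ large, $k\ge N$. Define
$$a_j=\frac{N+j}{N^2},\qquad Q(s)=\prod_{j=1}^N(1+a_js),\qquad A=\sum_{j=1}^Na_j\in[3/2,2],\qquad B=A-\tfrac34.$$
We have $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$. For complex $|s|\le R$, this gives $|\log Q(s)-As|\le|s|/8$ and $|\log F(s)+s|\le|s|/32$. Thus
$$|F(s)Q(s)|\le e^{B|s|}\quad(|s|\le R),\qquad Q(s)\ge e^{(B+1/2)s}\quad(0\le s\le R).$$
By Cauchy's estimate, the Taylor coefficients $c_l$ of $FQ$ satisfy $|c_l|r^l\le e^{Br}$ for $0<r\le R$. Let $P(s)=\sum_{l<D}c_ls^l$ and $s_0=e^{-4}R$. There are three ranges.

- For $0\le s\le s_0$, we use $Q\ge1$ and $BR\le2D$ to get $|F-P/Q|\le2e^{BR}(s/R)^D\le2(s/s_0)e^{-2D}$.
- For $s_0\le s\le R$, we have $|P|/Q\le De^{-s/2}$.
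- For $s\ge R$, we have $|P(s)|\le De^{BR}(s/R)^D$. Also $sQ'/Q=\sum_j\frac{a_js}{1+a_js}\ge N/33=D$, so $Q(s)\ge Q(R)(s/R)^D$. Hence $|P|/Q\le De^{-R/2}$.

Since $0\le F(s)\le e^{-s}$ on $[0,k]$, we obtain $|F-P/Q|/s\le Ce^{-cD}$ on $(0,k]$, with absolute constants. After multiplication by $k/n\le n^2$, this is at most $n^{-2}$ if $C_1$ is large enough.

As $P(0)=Q(0)=1$ and $\deg P<N$, partial fractions give
$$\frac kn\cdot\frac{1-P(s)/Q(s)}s=\sum_{j=1}^N\frac{b_j}{u+\lambda_j},\qquad\lambda_j=\frac n{ka_j}\ge\frac nk,\qquad b_j=\frac{P(-1/a_j)}{\prod_{l\ne j}(1-a_l/a_j)}.$$
Since $1/a_j\le32R$, the numerator of $b_j$ has modulus at most $De^{BR}32^D$. The denominator has modulus at least
$$\frac{(j-1)!\,(N-j)!}{(2N)^{N-1}}\ge\frac{(N-1)!}{(4N)^{N-1}}\ge(4e)^{-N}.$$
So $\sum_j|b_j|\le e^{CD}\le n^{C_0}$. ∎

## Appendix E: Proof of Theorem 1

Suppose first that $k<\sqrt n$. By nonexpansiveness and (5), deleting one sample changes $\boldsymbol\theta_k$ by at most $\eta k(1+\sqrt k)\le2n^{-1/4}$. This gives (7) and (8) for any fixed $q$ and $n$ large.

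Assume from now on that $k\ge\sqrt n$, and take $\lambda_j,b_j$ from Proposition 5.

**Step 1: a weakly correlated pool.** Let $p=\lceil n^{4\gamma/25}\rceil$. Draw independently a list $S_0$ of $n'-p$ samples, a pool $z_1,\dots,z_{2p}$, and the test sample $z$. Let $\mathcal E$ be the event
$$\sum_{j=1}^N\ \sum_{i\ne i'}\rho_{\lambda_j}(z_i,z_{i'})^2\le n^{-\gamma/10}.$$
Since $\lambda_j\ge n^{\gamma-2}$, Proposition 4 and Markov's inequality give
$$\mathbb P(\mathcal E^c)\le Cp^2n^{-\gamma/2+\gamma/10}(\log n)^2\le Cn^{-2\gamma/25}(\log n)^2. \tag{14}$$

**Step 2: a polynomial of bounded degree.** Let $r_\lambda(S';z)$ be the error at $z$ of the ridge solution, which minimizes
$$\lambda\|\boldsymbol\theta\|^2+\sum_{z'\in S'}\big(v(z')+\boldsymbol\theta^\top\boldsymbol\phi(z')\big)^2.$$
This solution is given by (4) with $g_k(u)$ replaced by $1/(u+\lambda)$. For lists of at most $n$ samples and $\lambda\ge n/k$, it follows that $|r_\lambda|\le1+\sqrt k$. Since $\|\boldsymbol\Phi\boldsymbol\phi(z)\|\,\|\boldsymbol v\|\le n$, Proposition 5 also gives
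$$\Big|e_k(S';z)-v(z)-\sum_jb_j\big(r_{\lambda_j}(S';z)-v(z)\big)\Big|\le\frac1n. \tag{15}$$

Fix $\lambda=\lambda_j$ and a subset $W$ of the pool with $|W|\le p$. Let $\boldsymbol\theta^0$ be the ridge solution for $S_0$. Up to an additive constant, the objective for $S_0\cup W$ at $\boldsymbol\theta^0+\boldsymbol w$ equals
$$\lambda\boldsymbol w^\top\boldsymbol C^{-1}\boldsymbol w+\sum_{i\in W}\big(r_\lambda(S_0;z_i)+\boldsymbol w^\top\boldsymbol\phi(z_i)\big)^2.$$
Minimizing over $\boldsymbol w$ yields
$$r_\lambda(S_0\cup W;z)=r_\lambda(S_0;z)-\boldsymbol a_W^\top(\boldsymbol I+\boldsymbol R_W)^{-1}\boldsymbol s_W. \tag{16}$$
Here the subscript denotes restriction to $W$, the matrix $\boldsymbol R$ has zero diagonal and off-diagonal entries $\rho_\lambda(z_i,z_{i'})$, and
$$a_i=\frac{c(z,z_i)}{\sigma(z_i)},\qquad s_i=\frac{r_\lambda(S_0;z_i)}{\sigma(z_i)}.$$
These quantities do not depend on $W$, and $|a_i|\le1$, $|s_i|\le2k$.

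On $\mathcal E$ we have $\|\boldsymbol R_W\|\le n^{-\gamma/20}\le1/2$. Replacing the inverse in (16) by $\sum_{l=0}^{q-2}(-\boldsymbol R_W)^l$ therefore causes an error of at most $4pk\,n^{-(q-1)\gamma/20}$. Moreover, if $\chi\in\{0,1\}^{2p}$ is the indicator vector of $W$, then
$$\boldsymbol a_W^\top\boldsymbol R_W^l\boldsymbol s_W=\sum_{i_0,\dots,i_l}\chi_{i_0}\cdots\chi_{i_l}\;a_{i_0}\boldsymbol R_{i_0i_1}\cdots\boldsymbol R_{i_{l-1}i_l}s_{i_l}$$
is a polynomial of degree at most $l+1$ in $\chi$.

Take $q=1+\lceil20(C_0+6)/\gamma\rceil$, and use (15) and $pk\le n^4$. On $\mathcal E$, we obtain a polynomial $\pi$ of degree at most $q-1$ such that
$$|e_k(S_0\cup W;z)-\pi(\chi)|\le2/n\qquad\text{whenever }|W|\le p. \tag{17}$$

**Step 3: proof of (8).** By symmetry, we may take $S'=S_0\cup\{z_1,\dots,z_p\}$, with $V$ indexing $q$ of these pool samples. Each monomial of $\pi$ misses at least one variable of $V$, so its alternating sum over $I\subset V$ vanishes. By (17), the sum in (8) has modulus at most $2^{q+1}/n$ on $\mathcal E$. Together with (14), this proves (8).

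**Step 4: proof of (7).** Split the pool into $p$ pairs. An independent uniform $\tau\in\{\pm1\}^p$ selects one sample from each pair; call the selection $W_\tau$. For each $j$, the lists $S_0\cup W_\tau$ and $S_0\cup W_{\tau^j}$ are distributed, up to order, as $S'$ and $S''$.

Condition on all the samples and assume $\mathcal E$. The vector $\chi$ is affine in $\tau$, so $\pi$ becomes a polynomial $\tilde\pi(\tau)$ of degree less than $q$. By (5) and (17), $|\tilde\pi|\le n^2$ on the cube. Hence
$$|\operatorname{arsinh}\tilde\pi(\tau)-\operatorname{arsinh}\tilde\pi(\tau^j)|=\int_{-n^2}^{n^2}\big|\mathbb I\{\tilde\pi(\tau)>u\}-\mathbb I\{\tilde\pi(\tau^j)>u\}\big|\frac{du}{\sqrt{1+u^2}}.$$
Apply Proposition 3 to $\tilde\pi-u$ for each $u$. The average of the left-hand side over $\tau$ and $j$ is then at most $p^{-1/2}(\log n)^C$. Since $\operatorname{arsinh}$ is $1$-Lipschitz, the expectation in (7) is at most
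$$\mathbb P(\mathcal E^c)+4/n+p^{-1/2}(\log n)^C,$$
which is at most $\beta_n$ for a suitable constant in its definition. ∎

## Appendix F: Proof of Theorem 2

We may assume that $n$ is large, and we omit the index $k$.

**Step 1: two properties of the metric.** The derivative of $\ell\circ\sinh$ is bounded by $2\sqrt2$, and $0\le\ell\le1$. So
$$|\ell(a)-\ell(b)|\le3\operatorname{dist}(a,b). \tag{18}$$
Next, for real weights with $\sum_jw_j=1$,
$$\operatorname{dist}\Big(a,\sum_jw_ja_j\Big)\le6\|\boldsymbol w\|_1\sum_j\operatorname{dist}(a,a_j). \tag{19}$$
To see this, let $t=\sum_j\operatorname{dist}(a,a_j)$. We may assume $6\|\boldsymbol w\|_1t<1$. The mean value theorem for $\sinh$ gives $|a_j-a|\le3t\sqrt{1+a^2}$, so
$$\Big|\sum_jw_ja_j-a\Big|\le3\|\boldsymbol w\|_1t\sqrt{1+a^2}\le\tfrac12\sqrt{1+a^2}.$$
Within this distance of $a$, the derivative of $\operatorname{arsinh}$ is at most $2/\sqrt{1+a^2}$. This proves (19).

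**Step 2: extrapolation.** Let $z_1',\dots,z_n'$ be fresh samples, and let $S_i$ be $S$ with $z_i$ replaced by $z_i'$. We show that
$$\mathbb E\,\big|\ell(\hat e_i)-\ell(e(S_i;z_i))\big|\le C\beta_n. \tag{20}$$

Let $U_0$ consist of the $q-1$ samples indexed by $B_i\setminus\{i\}$. Add $z_i'$ and $q-1$ further fresh samples to obtain a collection $\mathcal G$ of $2q-1$ samples. For subsets $W,U,V$ of $\mathcal G$ with $|W|\le q$, $|U|=q-1$ and $|V|=q$, define
$$F(W)=e\big((S\setminus B_i)\cup W;z_i\big),$$
$$G(U)=\sum_{I\subset U}(-1)^{|I|}\frac{q}{|I|+1}F(U\setminus I),\qquad M(V)=\sum_{I\subset V}(-1)^{|I|}F(V\setminus I).$$
Then $\hat e_i=G(U_0)$, and $e(S_i;z_i)=F(V_0)$ for $V_0=U_0\cup\{z_i'\}$. Each nonempty $I\subset V$ contains $|I|$ choices of an element $j$, so
$$\frac1q\sum_{j\in V}G(V\setminus\{j\})=\sum_{\emptyset\ne I\subset V}(-1)^{|I|-1}F(V\setminus I)=F(V)-M(V). \tag{21}$$

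The system (21) for the unknowns $G(U)$ is square and invertible [21]. Indeed, let $\boldsymbol E$ be the inclusion matrix of $q$-subsets against $(q-1)$-subsets, and $\boldsymbol E'$ that of $(q-2)$-subsets against $(q-1)$-subsets. Counting gives $\boldsymbol E^\top\boldsymbol E=\boldsymbol E'^\top\boldsymbol E'+\boldsymbol I$.

The averaging in (21) preserves constants. There are therefore weights $w_V$, depending only on $q$ and summing to $1$, such that
$$\hat e_i=\sum_Vw_VF(V)-\sum_Vw_VM(V).$$
Each $F(V)$ is the error at $z_i$ after training on $n$ i.i.d. samples independent of $z_i$. Each $V$ differs from $V_0$ by fewer than $q$ replacements. Theorem 1 thus gives
$$\mathbb E\operatorname{dist}(F(V_0),F(V))\le q\beta_n,\qquad\mathbb E\min(1,|M(V)|)\le\beta_n.$$
Now (20) follows from (18), (19) and $\operatorname{dist}(a,b)\le\min(1,|a-b|)$.

**Step 3: averaging.** Fix $J\subset[n]$ of size $s$, and let $S_J$ be $S$ with $z_j$ replaced by $z_j'$ for all $j\in J$. By (7) and (18), applied to one replacement at a time,
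$$\mathbb E\,|\ell(e(S_i;z_i))-\ell(e(S_J;z_i))|\le3s\beta_n\quad(i\in J),\qquad\mathbb E\,|L_{\mathcal D}(k;S_J)-L_{\mathcal D}(k)|\le3s\beta_n.$$
Given $S_J$, the variables $\ell(e(S_J;z_i))$, $i\in J$, are independent, lie in $[0,1]$ and have mean $L_{\mathcal D}(k;S_J)$. With (20), this gives
$$\mathbb E\,\Big|\frac1s\sum_{i\in J}\ell(\hat e_i)-L_{\mathcal D}(k)\Big|\le Cs\beta_n+s^{-1/2}.$$
Averaging over all $J$ of size $s$ gives the same bound for $\hat L_q(k)$. Choose $s=\lceil\beta_n^{-2/3}\rceil$. The bound becomes $C\beta_n^{1/3}\le Cn^{-\gamma/40}$, since $2/75>1/40$. This proves (9).

For (10), take $S_i=S\setminus\{i\}$, so that $\hat e_i=e(S_i;z_i)$ exactly. Let $S_J$ be $S\setminus\{n\}$ with the samples indexed by $J$ redrawn. For $i\in J$, the lists $S_i$ and $S_J$ have size $n-1$, are independent of $z_i$, and differ by at most $s$ replacements. Step 3 then applies with $n'=n-1$. ∎

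## Appendix G: Proof of Theorem 4

For the $\tanh$ network, $\boldsymbol\phi(z)=(a_r\boldsymbol x/\sqrt m)_{r\in[m]}$ is a linear isometric image of $\boldsymbol x$, and $\nu T^2\le n^{-1/2}$. By Proposition 1, it suffices to treat the linear model.

We use Example 1, with probabilities taken also over $(\boldsymbol b,\kappa)$. A lower bound on such a probability holds for at least one fixed distribution $\mathcal D$. We write $X\asymp_Pa$ when both $X/a$ and $a/X$ are bounded in probability.

By Gaussian tail bounds, all $n$ training samples have $R\in[1/2,2]$ with probability $1-o(1)$. For a test sample, $R\to1$ in probability. In particular, $L_{\mathcal D}(0)\to1/4$ in probability in both cases.

**Step 1: matrix estimates.** A Gaussian vector $\boldsymbol X$ with any mean and covariance $\boldsymbol V\ne\boldsymbol 0$ satisfies $\mathbb Ee^{-u\|\boldsymbol X\|^2}\le(1+2u\operatorname{tr}\boldsymbol V)^{-1/2}$ for $u>0$. Markov's inequality with $u=1/(2t\operatorname{tr}\boldsymbol V)$ gives
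$$\mathbb P\big(\|\boldsymbol X\|^2\le t\operatorname{tr}\boldsymbol V\big)\le\sqrt{et}. \tag{22}$$

Let $\boldsymbol Y$ be an $n\times l$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries, where $l\in\{n-1,n\}$. Put $\boldsymbol M=(\boldsymbol Y^\top\boldsymbol Y)^{-1}$, and let $\boldsymbol w\sim\mathcal N(\boldsymbol 0,\boldsymbol I_l)$ be independent of $\boldsymbol Y$. The entry $\boldsymbol M_{11}$ is the inverse squared distance from the first column to the span of the others. By rotation invariance, $\boldsymbol w^\top\boldsymbol M\boldsymbol w/\|\boldsymbol w\|^2$ therefore has the law of $n/\chi^2_{n-l+1}$. On the other hand, $\boldsymbol w^\top\boldsymbol M\boldsymbol w\asymp_P\operatorname{tr}\boldsymbol M$ by Markov's inequality and (22). So $\operatorname{tr}\boldsymbol M\asymp_Pn^2$.

Let $\boldsymbol G$ have rows $\boldsymbol g_i^\top$, let $\boldsymbol h=(h_i)_{i\in[n]}$, and let $\boldsymbol Z=[\boldsymbol G,\ \boldsymbol 1/\sqrt n]$. After an independent random rotation, $\boldsymbol Z$ is distributed as a square matrix $\boldsymbol Y$ whose last column has been normalized, which rescales that column by $1+o_P(1)$. Hence
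$$\operatorname{tr}(\boldsymbol G^\top\boldsymbol G)^{-1}\asymp_Pn^2,\qquad\operatorname{tr}(\boldsymbol Z^\top\boldsymbol Z)^{-1}=O_P(n^2). \tag{23}$$
The last row of $\boldsymbol Z^{-1}$ is $\boldsymbol r=\sqrt n\,\boldsymbol u^\top/(\boldsymbol u^\top\boldsymbol 1)$, where $\boldsymbol u$ is a unit normal to the columns of $\boldsymbol G$. Its direction is uniform, so $\|\boldsymbol r\|=O_P(\sqrt n)$.

**Step 2: the two cases are indistinguishable.** The training set is a function of $(\boldsymbol G,\boldsymbol h)$. Given $\boldsymbol G$, the vector $\boldsymbol h$ is centered Gaussian with covariance $\boldsymbol\Gamma+\varepsilon^2\boldsymbol I_n$, where
$$\boldsymbol\Gamma=\tfrac1n\boldsymbol Z\operatorname{diag}(1,\dots,1,n^2\kappa_0^2)\boldsymbol Z^\top.$$
Since $\omega^6\le n$,
$$\operatorname{tr}\boldsymbol\Gamma^{-1}\le n\operatorname{tr}(\boldsymbol Z^\top\boldsymbol Z)^{-1}+\frac{\|\boldsymbol r\|^2}{n\kappa_0^2}=O_P(n^3).$$
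The conditional Kullback–Leibler divergence of the noisy law from the clean law is at most $\frac12\varepsilon^2\operatorname{tr}\boldsymbol\Gamma^{-1}=O_P(\omega^{-2})$. By Pinsker's inequality and bounded convergence, the total variation distance between the two laws of $S$ tends to $0$.

**Step 3: GD succeeds in the clean case.** The vector $\boldsymbol\theta^*=(-\boldsymbol b,1)/(2\kappa)$ satisfies $\boldsymbol\theta^{*\top}\boldsymbol x=y$ whenever $R\ge1/2$. We have
$$[\boldsymbol G,\boldsymbol h]=\boldsymbol Z\begin{pmatrix}\boldsymbol I&\boldsymbol b\\\boldsymbol 0&\sqrt n\,\kappa\end{pmatrix},\qquad\big\|[\boldsymbol G,\boldsymbol h]^{-1}\big\|\le\|\boldsymbol Z^{-1}\|+\frac{(1+\|\boldsymbol b\|)\|\boldsymbol r\|}{\sqrt n\,|\kappa|}=O_P(n\omega^3).$$
The design matrix is $[\boldsymbol G,\boldsymbol h]$ with its rows normalized. So $1/\lambda_{\min}(\boldsymbol H)=O_P(n^2\omega^6)$. As $\eta T\ge n^2\omega^8$ and $\|\boldsymbol\theta^*\|=O_P(n\omega^3)$, with probability $1-o(1)$ we have
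$$\|\boldsymbol\theta_T-\boldsymbol\theta^*\|\le e^{-\eta T\lambda_{\min}(\boldsymbol H)}\|\boldsymbol\theta^*\|=o_P(1).$$
Hence $L_{\mathcal D}(T)\to0$ in probability.

**Step 4: a dichotomy.** Let $\hat{\boldsymbol\theta}=(\boldsymbol a,\alpha)\in\mathbb R^{n-1}\times\mathbb R$ be any, possibly randomized, function of $S$. Let $\mathcal A$ be the event $|\alpha|\ge n\omega^2$. The prediction at a test sample is
$$\big((\boldsymbol a+\alpha\boldsymbol b)^\top\boldsymbol g+\alpha\kappa+\alpha\varepsilon\xi\big)/R. \tag{24}$$

*Clean case, on $\mathcal A^c$.* Here $\alpha\kappa=O_P(1/\omega)$. By symmetry of $\boldsymbol g$, the prediction is at most $o_P(1)$ with test probability at least $1/2-o_P(1)$, while $y\to1/2$. So the population loss of $\hat{\boldsymbol\theta}$ is at least $1/8-o_P(1)$.

*Noisy case, on $\mathcal A$.* Given $(\boldsymbol G,\boldsymbol h,\kappa)$ and the randomization, $\hat{\boldsymbol\theta}$ is fixed and $\boldsymbol b$ is Gaussian with covariance
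$$\boldsymbol V=(n\boldsymbol I+\boldsymbol G^\top\boldsymbol G/\varepsilon^2)^{-1}.$$
By (23), $n\varepsilon^2\operatorname{tr}(\boldsymbol G^\top\boldsymbol G)^{-1}\to0$ in probability, so $\operatorname{tr}\boldsymbol V\asymp_P\varepsilon^2n^2=1/(n\omega^2)$. Apply (22) to $\boldsymbol a+\alpha\boldsymbol b$. On $\mathcal A$, outside an event of probability $o(1)$, we get $\|\boldsymbol a+\alpha\boldsymbol b\|^2/n\ge\omega$. The numerator of (24) is then Gaussian with variance at least $\omega\to\infty$. So the population loss of $\hat{\boldsymbol\theta}$ is $1-o_P(1)$.

**Step 5: conclusion.** For (a), take $\hat{\boldsymbol\theta}=\boldsymbol\theta_T$. In the clean case, $|\alpha|\asymp_Pn\omega^3$ by Step 3, so $\mathcal A$ has probability $1-o(1)$. By Step 2, the same holds in the noisy case. Thus $L_{\mathcal D}(T)$ tends to $0$ in the clean case and to $1$ in the noisy case. By Step 2 again,
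$$\mathbb P_{\rm clean}(\hat L\ge1/2)+\mathbb P_{\rm noisy}(\hat L<1/2)\ge1-o(1),$$
which proves (a).

For (b), take $\hat{\boldsymbol\theta}=\boldsymbol\theta_{\hat k}$. In the clean case, on $\mathcal A^c$, we have $L_{\mathcal D}(\hat k)-L_{\mathcal D}(T)\ge1/8-o_P(1)$. In the noisy case, on $\mathcal A$, we have $L_{\mathcal D}(\hat k)-L_{\mathcal D}(0)\ge3/4-o_P(1)$. By Step 2, $\mathbb P_{\rm clean}(\mathcal A^c)+\mathbb P_{\rm noisy}(\mathcal A)\ge1-o(1)$, which proves (b). All the estimates are uniform in $T$, in the estimator and in the rule. ∎
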